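\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\rd}{\mathbb{R}^{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{On a sharp maximal inequality and Aronson estimate for SDEs with steady
supercritical divergence-free drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Brownian motion in $\rd$, $d\geq3$, with a time independent divergence-free
drift $b\in L^{q}$, where $(d-1)/2<q<\infty$. We bound the tail of its supremum, and we
bound its transition density from above and from below. Up to constants, including
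those in the exponents, the three bounds are optimal at all times and distances among
drifts with a given norm bound. The lower bound also holds, and is optimal, for time
dependent divergence-free drifts in $L^{l}_{t}L^{q}_{x}$ with $2/l+d/q<2$. As
applications we find two thresholds. The SDE has a weak solution from every point for
every time independent divergence-free $b\in L^{q}$, with the drift integral allowed to
be improper at time zero, if and only if $q>(d-1)/2$. For the solutions obtained by
mollification, Varadhan's formula holds locally uniformly for all such $b$ if and only
if $q\geq d-1$.

\medskip
\textit{MSC2020 subject classifications: 60E15, 60H10, 60J35, 35K08}
\end{abstract}

\section{Introduction}

Let $d\geq3$ and let $W$ be a standard $d$-dimensional Brownian motion on a filtered
probability space. Consider
\begin{equation}
dX_{t}=b(t,X_{t})dt+dW_{t},\qquad X_{0}=x,\qquad\operatorname{div}b=0,\label{eq:sde}
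\end{equation}
and write $\Gamma(t,x,\cdot)$ for the density of $X_{t}$. We ask what an integral norm
of $b$ says about $\sup_{s\leq t}|X_{s}-x|$ and about $\Gamma$. For
$b\in L^{l}(0,T;L^{q}(\rd))$ with $\frac{2}{l}+\frac{d}{q}\in[1,2)$, Liu and Xi
\cite{LX} showed that the supremum has a tail of order at most
$\exp(-c\lambda^{\min\{2,2q/d\}})$. Under an additional Sobolev condition they
constructed a flow defined for almost every $x$. For a \emph{steady}, that is time
independent, drift their condition requires $q>d/2$. We determine the true range of $q$,
the true tail and the extreme values of $\Gamma$ for steady drifts, uniformly over all
starting points.

\begin{defn}
A drift is called \emph{smooth} if it is bounded together with all its derivatives.
Let $\Lambda>0$. A divergence-free drift $b$ satisfies
\begin{description}
\item[(S)] if it is steady, $\frac{d-1}{2}<q<\infty$ and
$\Vert b\Vert_{L^{q}(\rd)}\leq\Lambda$; in this case we set $l=\infty$;
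\item[(T)] if $l,q\in(1,\infty]$, $\gamma:=\frac{2}{l}+\frac{d}{q}<2$ and
$\Vert b\Vert_{L^{l}(0,T;L^{q}(\rd))}\leq\Lambda$.
\end{description}
\end{defn}

Unless stated otherwise, $c$, $C$ and $K$ are positive constants depending only on
$(d,l,q)$. Two length scales appear in our results. They are defined by
\[
L(t)^{q+1}=\Lambda^{q}t^{q-\frac{d-1}{2}},\qquad
\rho(t)^{1+\frac{d}{q}}=\Lambda t^{1-\frac{1}{l}}.
\]
The first one is used only under (S), where we also put
\[
\Theta(t,\lambda)=\min\left\{\frac{\lambda^{2}}{t},
\left(\frac{\lambda}{L(t)}\right)^{\alpha}\right\},\qquad\alpha=\frac{2(q+1)}{d-1}.
\]
Our maximal inequality is the following.

\begin{thm}\label{thm:max}
Suppose $b$ is smooth and satisfies (S). Then for all $x\in\rd$ and $t,\lambda>0$,
\begin{equation}
\PP\left(\sup_{s\leq t}|X_{s}-x|\geq\lambda\right)\leq Ce^{-c\Theta(t,\lambda)}.
\label{eq:max}
\end{equation}
\end{thm}

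It is the starting point for a two-sided Aronson type estimate.

\begin{thm}\label{thm:aronson}
Suppose $b$ is smooth and satisfies (S). Then for all $x,y\in\rd$ and $t>0$,
\begin{equation}
\frac{c}{t^{d/2}}\exp\left(-C\frac{|x-y|^{2}+\rho(t)^{2}}{t}\right)\leq\Gamma(t,x,y)
\leq\frac{C}{t^{d/2}}e^{-c\Theta(t,|x-y|)}.\label{eq:aronson}
\end{equation}
The lower bound also holds for $t\leq T$ if $b$ is smooth and satisfies (T).
\end{thm}

Only the constants in these bounds can be improved.

\begin{thm}\label{thm:sharp}
Let $\Lambda,t>0$, $x,y\in\rd$ and $\lambda=|x-y|$.
\begin{description}
\item[(1)] There is a smooth drift satisfying (S) for which
\[
\PP\left(\sup_{s\leq t}|X_{s}-x|\geq\lambda\right)\geq ce^{-C\Theta(t,\lambda)},\qquad
\Gamma(t,x,y)\geq ct^{-d/2}e^{-C\Theta(t,\lambda)}.
\]
\item[(2)] In the class (S), and in the class (T) with $T=t$, there is a smooth drift
for which $\Gamma(t,x,y)\leq Ct^{-d/2}\exp(-c(\lambda^{2}+\rho(t)^{2})/t)$.
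\end{description}
\end{thm}

Thus, for steady drifts, the worst tail is Gaussian as $\lambda\to\infty$ exactly when
$q\geq d-2$. For a steady flow of finite energy in $\mathbb{R}^{3}$, that is $q=2$,
estimate \eqref{eq:aronson} reads
\[
\frac{c}{t^{3/2}}\exp\left(-\frac{C\lambda^{2}}{t}-\frac{C\Lambda^{4/5}}{t^{1/5}}\right)
\leq\Gamma(t,x,y)\leq\frac{C}{t^{3/2}}
\exp\left(-\frac{c}{t}\min\left\{\lambda^{2},\frac{\lambda^{3}}{\Lambda^{2}}\right\}\right),
\]
while the tail in \cite{LX} is $\exp(-c\lambda^{4/3})$. The lower bound here needs only
$b\in L^{\infty}(0,T;L^{2}(\mathbb{R}^{3}))$, the energy class of the Navier--Stokes
equations.

We apply these estimates to singular steady drifts.

\begin{defn}\label{def:sol}
Let $b$ be a steady Borel drift. A \emph{weak solution} of \eqref{eq:sde} from $x$
consists of a Brownian motion $W$ and a continuous adapted process $X$ on some filtered
probability space, such that almost surely $X_{0}=x$ and, for all $0<s<t$,
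\[
\int_{s}^{t}|b(X_{r})|dr<\infty,\qquad X_{t}-X_{s}=\int_{s}^{t}b(X_{r})dr+W_{t}-W_{s}.
\]
A \emph{limit solution} is a limit in law, along a subsequence, of the pairs
$(X^{k},W)$, where $X^{k}$ solves \eqref{eq:sde} with the standard mollification
$b_{k}$ of $b$.
\end{defn}

So $\int_{0}^{t}b(X_{r})dr$ exists as an improper integral. For $q\leq d/2$ it need not
converge absolutely; see the remark in Section \ref{sec:exist}.

\begin{thm}\label{thm:exist}
If $b$ satisfies (S), then there is a limit solution from every $x\in\rd$. Every limit
solution is a weak solution, satisfies \eqref{eq:max}, and has densities satisfying
\eqref{eq:aronson} for almost every $y$. On the other hand, there is a compactly
supported steady divergence-free $b\in L^{(d-1)/2}(\rd)$ for which no weak solution
starts from the origin.
\end{thm}

\begin{thm}\label{thm:varadhan}
Suppose $b$ satisfies (S) with $q\geq d-1$. Then for every $D>0$,
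\begin{equation}
\lim_{t\to0}\ \operatorname*{ess\,sup}_{y:\,|y-x|\leq D}
\left|t\log\Gamma(t,x,y)+\frac{|x-y|^{2}}{2}\right|=0,\label{eq:varadhan}
\end{equation}
uniformly over $x\in\rd$ and over limit solutions from $x$. For each
$q\in(\frac{d-1}{2},d-1)$ there is a drift satisfying (S) such that
\eqref{eq:varadhan}, with $D=2$, fails for every limit solution from the origin.
\end{thm}

In particular Varadhan's formula \cite{V} holds for every steady incompressible flow of
finite energy in $\mathbb{R}^{3}$. We make no claim of uniqueness, which can fail at
individual starting points for supercritical drifts \cite{Z}.

Two-sided Gaussian bounds for $\gamma<1$ go back to Aronson \cite{A}. In the
supercritical range $1<\gamma<2$, Qian and Xi \cite{QX} proved the upper bound used in
\cite{LX}, as well as a local lower bound. Harnack inequalities at a fixed scale are
given in \cite{IKR,AD}. To our knowledge the optimal order of the lower bound was not
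known for any supercritical exponents. Zhang and Zhao \cite{ZZ} constructed weak
solutions from every point when $\gamma<2$, which for steady drifts again means
$q>d/2$. For distributional drifts and absolutely continuous initial laws, see
\cite{HZ,GP}. Recently Feng and Zhao \cite{FZ} studied Varadhan's formula for critical
divergence-free drifts with bounded stream matrix. The exponents $d-1\leq q<d$ in
Theorem \ref{thm:varadhan} are supercritical.

The closest earlier work is that of Albritton and Dong \cite{AD}. They treat local
boundedness, the Harnack inequality and upper bounds for fundamental solutions under
sharp Lebesgue conditions, which reduce to $q>(d-1)/2$ for steady drifts. So this
exponent is known in the PDE theory, and the upper bound in \eqref{eq:aronson} is an
estimate of the kind studied there. The device that produces the exponent is to use the
Sobolev inequality on well chosen spheres, and we take it from \cite{K,BS,AD}. Shear
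flows serve as counterexamples to local boundedness in \cite{FK,AD}.

A density bound does not give Theorem \ref{thm:max}, because integrating it loses a
factor $(L(t)/\sqrt{t})^{d}$. We therefore reverse the order of \cite{LX}. In Section 2
we estimate the supremum first, by computing the flux of a Green function through one
sphere. Section 3 deals with the density. The lower bound comes from running Moser's
iteration \cite{M} on $u^{\nu}$, where $u$ is the rescaled density and $\nu$ is the
rescaled diffusivity. All constants in the iteration are then independent of $\nu$.
Section 4 contains the applications to singular drifts.

\section{Maximal Inequality}

From now on $n=d-1$ and $q'=q/(q-1)$. We write $B_{r}(x)$ for the open ball and
$S_{r}(x)$ for its boundary, and we omit $x$ when it is the origin. Rescaling the
Gagliardo--Nirenberg inequality on the unit sphere gives
\begin{equation}
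\Vert g\Vert_{L^{m}(S_{r})}\leq C_{m}\Vert g\Vert_{H^{1}(S_{r})}^{\vartheta}
\Vert g\Vert_{L^{2}(S_{r})}^{1-\vartheta},\qquad
\vartheta=n\left(\frac{1}{2}-\frac{1}{m}\right)\in[0,1),\label{eq:GN}
\end{equation}
with $C_{m}$ independent of $r\geq1$. In this section $b$ is smooth and satisfies (S).

\subsection{An exit time estimate}

\begin{lem}\label{lem:exit}
Let $\tau$ be the exit time from $B_{R}(x)$ of the solution started at $x$. For all
$R,t>0$,
\[
\E e^{-\tau/t}\leq C\left(\frac{t}{R^{2}}\right)^{1/4}
+C\frac{t^{1-n/(2q)}}{R^{1+1/q}}\Vert b\Vert_{L^{q}(B_{R}(x))}.
\]
\end{lem}

\begin{proof}
Replacing $b$ by $\sqrt{t}\,b(x+\sqrt{t}\,\cdot)$, we may take $t=1$ and $x=0$. We may
also assume $R\geq2$. The function $z\mapsto\E_{z}e^{-\tau}$ is continuous in $B_{R}$.
So it is enough to prove the bound when $X_{0}$ has an arbitrary smooth density $g$
supported in $B_{1}$. Let $v\geq0$ be the classical solution of
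\begin{equation}
v-\tfrac{1}{2}\Delta v+b\cdot\nabla v=g\quad\mbox{in }B_{R},\qquad
v=0\quad\mbox{on }S_{R}.\label{eq:green}
\end{equation}
As $\operatorname{div}b=0$, this is the adjoint of the resolvent equation of the killed
process. Hence $\int v=\E\int_{0}^{\tau}e^{-s}ds=1-\E e^{-\tau}$. Integrating
\eqref{eq:green} over $B_{r}$, where $R/2<r<R$, we find
\begin{equation}
\E e^{-\tau}\leq1-\int_{B_{r}}v\leq\int_{S_{r}}\left(|b|v+\tfrac{1}{2}|\nabla v|\right).
\label{eq:flux}
\end{equation}

Since $n(\frac{1}{2}-\frac{1}{2q'})=\frac{n}{2q}<1$, we can fix
$0<\eps\leq\min\{1/d,q'-1\}$ such that $m=2q'/(1-\eps)$ is admissible in \eqref{eq:GN}.
For $M>0$ we test \eqref{eq:green} with $1-(1+Mv)^{-\eps}$, as is usual for equations
with $L^{1}$ data. This function takes values in $[0,1]$ and vanishes on $S_{R}$. The
drift term integrates to zero, so
\begin{equation}
\int_{B_{R}}\frac{M|\nabla v|^{2}}{(1+Mv)^{1+\eps}}\leq\frac{2}{\eps}.\label{eq:BG}
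\end{equation}
Put $w=(1+Rv)^{(1-\eps)/2}-1$. Then $w^{2}\leq Rv$, and \eqref{eq:BG} with $M=R$ gives
$\int_{B_{R}}|\nabla w|^{2}\leq CR$. We use \eqref{eq:BG} once more, now with $M=R^{d}$.
By Chebyshev's inequality there is a radius $r\in(R/2,R)$ for which
\[
\int_{S_{r}}|b|^{q}\leq\frac{C}{R}\int_{B_{R}}|b|^{q},\qquad
\int_{S_{r}}\left(Rv+|\nabla w|^{2}\right)\leq C,\qquad
\int_{S_{r}}\frac{R^{d}|\nabla v|^{2}}{(1+R^{d}v)^{1+\eps}}\leq\frac{C}{R}.
\]
By \eqref{eq:GN}, $\int_{S_{r}}w^{m}\leq C$. Separating the cases $Rv\leq1$ and $Rv>1$
shows that $(Rv)^{q'}\leq C(Rv+w^{m})$. Therefore
$\Vert v\Vert_{L^{q'}(S_{r})}\leq C/R$, and
\[
\int_{S_{r}}|b|v\leq CR^{-1-1/q}\Vert b\Vert_{L^{q}(B_{R})}.
\]
Next, $(Rv)^{1+\eps}\leq Rv+(Rv)^{q'}$ gives $\int_{S_{r}}v^{1+\eps}\leq C/R$. By the
Cauchy--Schwarz inequality,
\[
\left(\int_{S_{r}}|\nabla v|\right)^{2}
\leq\frac{C}{R}\int_{S_{r}}R^{-d}(1+R^{d}v)^{1+\eps}
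\leq\frac{C}{R}\left(R^{-1}+R^{d\eps-1}\right)\leq\frac{C}{R}.
\]
Inserting the last two estimates in \eqref{eq:flux} proves the lemma.
\end{proof}

\subsection{Tail decay for the supremum}

Lemma \ref{lem:exit} involves only a local norm of $b$. A path that travels far has to
cross many disjoint shells, and the norm of $b$ is small in half of them.

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $N\geq1$ be an integer and $R=\lambda/(4N)$. Among the shells
\[
A_{j}=\{z:2jR<|z-x|<2(j+1)R\},\qquad0\leq j<2N,
\]
at least $N$ satisfy $\int_{A_{j}}|b|^{q}\leq\Lambda^{q}/N$. We call them good. If $z$
lies on the middle sphere of a good shell, then $B_{R}(z)$ is contained in that shell.
By Lemma \ref{lem:exit} with $t/N$ in place of $t$, the exit time $\tau$ from
$B_{R}(z)$ satisfies
\[
\E_{z}e^{-N\tau/t}\leq C\left(\frac{Nt}{\lambda^{2}}\right)^{1/4}
+C\left(N^{n/2}\left(\frac{L(t)}{\lambda}\right)^{q+1}\right)^{1/q}.
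\]
This is at most $e^{-2}$ if $N\leq c_{0}\Theta(t,\lambda)$ and $c_{0}$ is small enough.

Let $\tau^{*}$ be the exit time from $B_{\lambda}(x)$. For each good shell, consider the
time interval from the first visit to its middle sphere until the process has moved a
distance $R$ from the point visited. These intervals are disjoint and lie in
$[0,\tau^{*}]$. The strong Markov property gives $\E e^{-N\tau^{*}/t}\leq e^{-2N}$, so
$\PP(\tau^{*}\leq t)\leq e^{-N}$. The last inequality is also true for $N=0$, and we
take $N=\lfloor c_{0}\Theta(t,\lambda)\rfloor$.
\end{proof}

\section{Aronson Estimate}

In this section $b$ is smooth and divergence-free. Then $u=\Gamma(\cdot,x,\cdot)$ is a
positive classical solution of $\partial_{t}u+b\cdot\nabla u=\frac{1}{2}\Delta u$ for
$t>0$. We shall use Nash's bound \cite{N} (see also \cite{SSSZ}),
\begin{equation}
\Gamma(t,x,y)\leq Ct^{-d/2},\label{eq:nash}
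\end{equation}
whose constant depends only on $d$. If $b$ is steady and $\Gamma^{*}$ is the density
for the drift $-b$, then $\Gamma(t,x,y)=\Gamma^{*}(t,y,x)$, and hence
\begin{equation}
\Gamma(t,x,y)=\int_{\rd}\Gamma(t/2,x,z)\Gamma^{*}(t/2,y,z)dz.\label{eq:CK}
\end{equation}

\subsection{Spreading of positivity at small diffusivity}

Let $0<\nu\leq\frac{1}{2}$. In this subsection $b$ satisfies (S), or (T) with $T=1$,
and $\Lambda\leq1$. By a supersolution we mean a smooth function $u>0$ on
$(0,1]\times\rd$ with $\partial_{s}u+b\cdot\nabla u\geq\frac{\nu}{2}\Delta u$. The
function $f=\nu\log u$ then satisfies
\[
\partial_{s}f+b\cdot\nabla f\geq\frac{\nu}{2}\Delta f+\frac{1}{2}|\nabla f|^{2}.
\]
Let $\beta\neq0$, $\nu\beta\leq\frac{1}{2}$ and $w=e^{\beta f/2}$. Let $\phi\geq0$ have
compact support in space, with $\sqrt{\phi}$ Lipschitz. We multiply by
$|\beta|\phi w^{2}$ and integrate in space. The right side becomes
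\[
|\beta|\int w^{2}\left(\frac{1-\nu\beta}{2}\phi|\nabla f|^{2}
-\frac{\nu}{2}\nabla\phi\cdot\nabla f\right)
\geq|\beta|\int w^{2}\left(\frac{1}{8}\phi|\nabla f|^{2}
-\frac{|\nabla\phi|^{2}}{2\phi}\right).
\]
Using $\operatorname{div}b=0$ on the left side, we arrive at
\begin{equation}
\operatorname{sgn}(\beta)\frac{d}{ds}\int\phi w^{2}\geq
\frac{1}{2|\beta|}\int\phi|\nabla w|^{2}
-\int\left(|\partial_{s}\phi|+|\beta|\frac{|\nabla\phi|^{2}}{2\phi}
+|b||\nabla\phi|\right)w^{2}.\label{eq:energy}
\end{equation}
Note that $\nu$ does not appear in \eqref{eq:energy}. For $1\leq\sigma\leq\frac{3}{2}$ set
\[
Q_{\sigma}^{-}=(0,\sigma/3)\times B_{\sigma},\qquad
Q_{\sigma}^{+}=(1-\sigma/3,1)\times B_{\sigma}.
\]

\begin{lem}\label{lem:moser}
There are $C_{0}=C_{0}(d,l,q)$ and an exponent $p\geq1/(2\nu)$ such that, for every
supersolution $u$ and $f=\nu\log u$,
\[
\Vert e^{f}\Vert_{L^{p}(Q_{1}^{-})}\leq C_{0}\iint_{Q_{3/2}^{-}}e^{f},\qquad
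\sup_{Q_{1}^{+}}e^{-f}\leq C_{0}\iint_{Q_{3/2}^{+}}e^{-f}.
\]
\end{lem}

\begin{proof}
We take either $1\leq\beta\leq1/(2\nu)$ and $Q=Q^{-}$, or $\beta\leq-1$ and $Q=Q^{+}$.
In the first case the integrals are initially taken over times $s>s_{1}>0$, so that they
are finite, and $s_{1}\downarrow0$ at the end. Let
$1\leq\sigma<\sigma'\leq\frac{3}{2}$ and $\delta=\sigma'-\sigma$. Under (T) put
$\theta=\gamma/2$ and $G=(\sigma,\sigma')$. Under (S) put $\theta=n/(2q)$ and
\[
G=\left\{r\in(\sigma,\sigma'):\int_{S_{r}}|b|^{q}\leq2/\delta\right\}.
\]
In both cases $\theta<1$ and $|G|\geq\delta/2$. Let $\eta(z)=|G\cap(|z|,\infty)|/|G|$.
Let $\zeta:(0,1)\to[0,1]$ equal $1$ on the time interval of $Q_{\sigma}$, vanish outside
that of $Q_{\sigma'}$, and satisfy $|\zeta'|\leq3/\delta$. The function
$\phi=(\zeta\eta)^{2/(1-\theta)}$ equals $1$ on $Q_{\sigma}$, vanishes outside
$Q_{\sigma'}$, and satisfies
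\[
|\partial_{s}\phi|+\frac{|\nabla\phi|^{2}}{\phi}\leq C\delta^{-2},\qquad
|\nabla\phi|\leq C\delta^{-1}\phi^{\theta}1_{G}(|z|).
\]
Write
\[
E=\sup_{s}\int\phi w^{2}+\iint|\nabla(\sqrt{\phi}\,w)|^{2},\qquad
J=\iint_{Q_{\sigma'}}w^{2}.
\]
We claim that
\begin{equation}
\iint|b||\nabla\phi|w^{2}\leq C\delta^{-2}E^{\theta}J^{1-\theta}.\label{eq:drift}
\end{equation}
Under (S) we use that $\phi$ is constant on spheres. For $r\in G$, \eqref{eq:GN} with
$m=2q'$ yields
\[
\int_{S_{r}}|b|\phi^{\theta}w^{2}\leq C\delta^{-1}
\Vert\sqrt{\phi}\,w\Vert_{H^{1}(S_{r})}^{2\theta}\Vert w\Vert_{L^{2}(S_{r})}^{2-2\theta},
\]
and H\"older's inequality in $(s,r)$ gives \eqref{eq:drift}. Under (T) let $a=d/(2q)$,
so that $\theta=a+1/l$. At each time, H\"older's inequality gives
\[
\int_{B_{\sigma'}}|b|\phi^{\theta}w^{2}\leq\Vert b(s)\Vert_{L^{q}}
\Vert\phi w^{2}\Vert_{L^{d/(d-2)}}^{a}\Vert\phi w^{2}\Vert_{L^{1}}^{1/l}
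\Vert w^{2}\Vert_{L^{1}(B_{\sigma'})}^{1-\theta}.
\]
We apply the Sobolev inequality to the second factor and bound the third by $E^{1/l}$.
Since $\frac{1}{l}+a+(1-\theta)=1$, H\"older's inequality in time gives
\eqref{eq:drift} again.

Now integrate \eqref{eq:energy} between an arbitrary time and the end of the time
interval at which $\phi$ vanishes. We get
$E\leq C\beta^{2}\delta^{-2}(J+E^{\theta}J^{1-\theta})$, and so
$E\leq C(|\beta|/\delta)^{K}J$. With $\chi=1+2/d$, the parabolic Sobolev inequality
$\iint(\phi w^{2})^{\chi}\leq CE^{\chi}$ leads to
\[
\left(\iint_{Q_{\sigma}}e^{\chi\beta f}\right)^{1/\chi}
\leq C\left(\frac{|\beta|}{\delta}\right)^{K}\iint_{Q_{\sigma'}}e^{\beta f}.
\]
We iterate with $|\beta|=\chi^{j}$ and $\delta=2^{-j-2}$ for $j=0,1,\dots$, starting
from $\sigma'=\frac{3}{2}$. The product $\prod_{j}[C(\chi^{j}2^{j+2})^{K}]^{\chi^{-j}}$
converges. For negative $\beta$ we let $j\to\infty$. For positive $\beta$ we stop at the
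first power $p$ of $\chi$ that exceeds $1/(2\nu)$.
\end{proof}

\begin{lem}\label{lem:growth}
For every $A>0$ there are $\eps_{0}\in(0,1]$ and $M>0$, depending only on $(A,d,l,q)$,
with the following property. If $\Lambda\leq\eps_{0}$ and $u$ is a supersolution with
\[
|\{u\geq1\}\cap Q_{1}^{-}|\geq e^{-A/\nu},
\]
then $u(1,z)\geq e^{-M/\nu}$ for all $|z|\leq1$.
\end{lem}

\begin{proof}
Step 1: The function $\tilde{u}=u/(1+u)$ is an increasing concave function of $u$, so it
is a supersolution. Let $f=\nu\log\tilde{u}\leq0$. On $\{u\geq1\}$ we have
$e^{f}\geq\frac{1}{2}$, and hence
$\Vert e^{f}\Vert_{L^{p}(Q_{1}^{-})}\geq\frac{1}{2}e^{-2A}$. By Lemma \ref{lem:moser}
there is a time $s_{*}\in(0,\frac{1}{2})$ such that
\[
\int_{B_{3/2}}e^{f(s_{*},z)}dz\geq c_{1}:=\frac{e^{-2A}}{2C_{0}}.
\]

Step 2: Let $\phi$ be the square of a fixed smooth, radial, nonincreasing cut-off which
equals $1$ on $B_{3/2}$ and is supported in $B_{2}$. For $\beta\in(0,1)$ the function
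$w=e^{\beta f/2}$ satisfies $e^{f}\leq w^{2}\leq w\leq1$. Inequality \eqref{eq:energy}
gives
\[
\frac{d}{ds}\int\phi w^{2}\geq\frac{1}{2\beta}\int\phi|\nabla w|^{2}
-C\beta-C\Vert b(s)\Vert_{L^{q}}.
\]
It follows that
\[
\int_{0}^{1}\!\!\int\phi|\nabla w|^{2}\leq C\beta,\qquad
\int\phi\,w(s)\geq c_{1}-C\beta-C\eps_{0}\quad\mbox{for }s\geq\tfrac{1}{2}.
\]
We fix $\eps_{0}$ with $C\eps_{0}\leq c_{1}/4$, and we require $C\beta\leq c_{1}/4$. Then
$\bar{w}(s)=\int\phi w(s)/\int\phi$ is at least $2c_{2}$ for $s\geq\frac{1}{2}$, where
$c_{2}=c_{1}/(4\int\phi)$. The superlevel sets of $\phi$ are concentric balls with radii
in $[\frac{3}{2},2]$. Averaging the Poincar\'e inequalities on these balls, each centred
at the mean over $B_{3/2}$, gives
$\int\phi|w-\bar{w}|^{2}\leq C\int\phi|\nabla w|^{2}$. Therefore
\[
|\{w<c_{2}\}\cap Q_{3/2}^{+}|\leq C\beta/c_{2}^{2}.
\]
Now fix $\beta$ so small that this is at most $1/(8C_{0})$. On the rest of
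$Q_{3/2}^{+}$ we have $f\geq-M_{1}$, where $M_{1}=\frac{2}{\beta}\log(1/c_{2})$.

Step 3: Choose $M$ with $e^{M}\geq8C_{0}|Q_{3/2}^{+}|e^{M_{1}}$. The function
$\tilde{u}+e^{-M/\nu}$ is a supersolution, and
$f_{1}=\nu\log(\tilde{u}+e^{-M/\nu})\geq\max\{f,-M\}$. By Lemma \ref{lem:moser},
\[
\sup_{Q_{1}^{+}}e^{-f_{1}}\leq C_{0}\left(|Q_{3/2}^{+}|e^{M_{1}}
+\frac{e^{M}}{8C_{0}}\right)\leq\frac{e^{M}}{4}.
\]
So $\tilde{u}+e^{-M/\nu}\geq4^{1/\nu}e^{-M/\nu}$ on $Q_{1}^{+}$. Thus
$u\geq\tilde{u}\geq e^{-M/\nu}$ there, and by continuity on its closure.
\end{proof}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:aronson}]
In \eqref{eq:CK}, each $z$ is at distance at least $|x-y|/2$ from $x$ or from $y$. On
each of these two regions we bound one factor by \eqref{eq:nash}, and the integral of
the other by Theorem \ref{thm:max} for $b$ or $-b$. This proves the upper bound.

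For the lower bound let $R\geq\max\{|x-y|,\sqrt{2t},\rho(t)\}$ and $\nu=t/R^{2}$. The
function $u_{0}(s,z)=R^{d}\Gamma(ts,x,x+Rz)$ solves
\[
\partial_{s}u_{0}+\tilde{b}\cdot\nabla u_{0}=\frac{\nu}{2}\Delta u_{0},\qquad
\tilde{b}(s,z)=\frac{t}{R}b(ts,x+Rz).
\]
The norm of $\tilde{b}$ in $L^{l}(0,1;L^{q})$ is at most $(\rho(t)/R)^{1+d/q}\leq1$.

We claim that there is $s_{0}=c\nu^{K}\leq\frac{1}{3}$ such that
$\PP(|X_{ts}-x|<R)\geq\frac{1}{2}$ for all $s\leq s_{0}$. Under (S) this follows from
Theorem \ref{thm:max}, because
\[
\frac{R^{2}}{ts}\geq\frac{1}{s},\qquad
\left(\frac{R}{L(ts)}\right)^{q+1}\geq\nu^{n/2}s^{-(q-n/2)}.
\]
Under (T), \eqref{eq:nash} gives
$\E|b(r,X_{r})|\leq Cr^{-d/(2q)}\Vert b(r)\Vert_{L^{q}}$. Hence
\[
\E|X_{ts}-x|\leq\sqrt{d\,ts}+C\Lambda(ts)^{1-\gamma/2}
\leq CR\left(\sqrt{s}+\nu^{-d/(2q)}s^{1-\gamma/2}\right),
\]
and the claim follows from Markov's inequality.

Let $u=4|B_{1}|u_{0}$. For $s\leq s_{0}$, the integral of $u_{0}(s)$ over
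$\{u(s)\geq1\}\cap B_{1}$ is at least $\frac{1}{4}$. Since
$u_{0}(s)\leq C(\nu s)^{-d/2}$, this set has measure at least $c(\nu s)^{d/2}$. Therefore
\[
|\{u\geq1\}\cap Q_{1}^{-}|\geq c\nu^{d/2}s_{0}^{1+d/2}\geq e^{-A/\nu},
\]
where $A$ depends only on $(d,l,q)$. Let $\eps_{0}$ and $M$ be given by Lemma
\ref{lem:growth} for this $A$. We now choose
$R=\max\{|x-y|,\sqrt{2t},\rho(t)/\eps_{0}\}$, so that the lemma applies. It gives
\[
\Gamma(t,x,y)\geq cR^{-d}e^{-M/\nu}=ct^{-d/2}\nu^{d/2}e^{-M/\nu}
\geq ct^{-d/2}e^{-CR^{2}/t}.\qedhere
\]
\end{proof}

\begin{rem*}
The lower bound passes to limits in law. In particular it holds, for almost every $x$,
for the law at time $t$ of the flow constructed in \cite{LX}.
\end{rem*}

\subsection{Optimality}\label{sec:sharp}

Most of our examples are flows along a closed tube. Write $x=(x_{1},x')$ with
$x'\in\mathbb{R}^{n}$. Fix a smooth simple closed curve in the $(x_{1},x_{2})$-plane
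which contains $[-3,3]\times\{0\}$, and let $h$ be the signed distance to it. Choose
the sign and $r_{0}\in(0,\frac{1}{2})$ so that $h$ is smooth on $\{|h|<2r_{0}\}$ and
$h=x_{2}$ on $[-2,2]\times[-r_{0},r_{0}]$. For an integrable function $a$ on
$\mathbb{R}^{n}$ which vanishes outside the ball of radius $r_{0}$, set
\[
b_{a}(x)=a(h(x_{1},x_{2}),x_{3},\dots,x_{d})\,(\partial_{2}h,-\partial_{1}h,0,\dots,0).
\]
This field has compact support, and
$\Vert b_{a}\Vert_{L^{q}}\leq C\Vert a\Vert_{L^{q}}$ by the coarea formula. It is
divergence-free, by direct computation for smooth $a$ and by approximation in general.
Moreover,
\[
b_{a}(x)=a(x')e_{1}\qquad\mbox{on }Z=\{|x_{1}|<2,\ |x'|<r_{0}\}.
\]
We recall two standard facts about Brownian motion started at $0$ and killed on leaving
$B_{r}$. It survives until time $t$ with probability at least $ce^{-Ct/r^{2}}$, and its
density at $0$ at time $t$ is at least $ct^{-d/2}e^{-Ct/r^{2}}$.

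\begin{proof}[Proof of Theorem \ref{thm:sharp}]
We may take $x=0$ and $y=\lambda e_{1}$.

(1) If $\lambda^{2}/t\leq\max\{1,(\lambda/L(t))^{\alpha}\}$, take $b=0$. Otherwise
$\lambda>\sqrt{t}$ and $\Theta(t,\lambda)=(\lambda/L(t))^{\alpha}$. For a small constant
$c_{0}$ put
\[
r=c_{0}\min\left\{\lambda,\sqrt{t}\,(L(t)/\lambda)^{\alpha/2}\right\}.
\]
Let $0\leq a\leq1$ be smooth, equal to $1$ on the ball of radius $r/\lambda$ and
supported in the ball of radius $2r/\lambda$. The drift
$b=\frac{\lambda}{t}b_{a}(\cdot/\lambda)$ satisfies
\[
\Vert b\Vert_{L^{q}}^{q}\leq C\lambda^{q+1}t^{-q}r^{n}\leq Cc_{0}^{n}\Lambda^{q}
\leq\Lambda^{q}.
\]
On the event $\{\sup_{s\leq t}|W_{s}|<r\}$ we have $X_{s}=\frac{s}{t}y+W_{s}$ for
$s\leq t$. By symmetry, $|X_{t}|\geq\lambda$ on at least half of this event. Since
$t/r^{2}\leq C(1+\Theta(t,\lambda))$, both assertions follow from the two facts above.

(2) Fix a divergence-free $F\in C_{c}^{\infty}(\rd;\rd)$ which equals $e_{1}$ on $B_{2}$.
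Let $r=c_{0}\rho(t)$. For small $c_{0}$, the steady drift $\frac{r}{t}F(\cdot/r)$ has norm
$Ct^{1/l-1}r^{1+d/q}\leq\Lambda$ in $L^{l}(0,t;L^{q})$. If $\lambda>r/2$, the drift $b=0$
has the required property. If $\lambda\leq r/2$, take $b=\frac{r}{t}F(\cdot/r)$. Apart
from a mass $Ce^{-cr^{2}/t}$, the density $\Gamma(t/2,0,\cdot)$ is then carried by
$B_{r/8}(re_{1}/2)$, and $\Gamma^{*}(t/2,y,\cdot)$ by $B_{r/8}(y-re_{1}/2)$. These balls
are disjoint. So \eqref{eq:CK} and \eqref{eq:nash} give
$\Gamma(t,0,y)\leq Ct^{-d/2}e^{-cr^{2}/t}$.
\end{proof}

\section{SDEs with singular drift}

Let $b$ satisfy (S). Its mollifications $b_{k}$ are smooth, satisfy (S) with the same
$\Lambda$, and converge to $b$ in $L^{q}$.

\subsection{Existence from every starting point}\label{sec:exist}

The counterexample rests on a case of the integral tests of Pitman and Yor \cite{PY}.
We include the short proof.

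\begin{lem}\label{lem:diverge}
Let $Y$ be a Brownian motion in $\mathbb{R}^{m}$ started at $0$. Let $\kappa=2$ if $m=2$
and $\kappa=1$ if $m\geq3$, and put $g(r)=r^{-2}|\log r|^{-\kappa}1_{\{0<r<r_{0}\}}$.
Then almost surely $\int_{0}^{t}g(|Y_{s}|)ds=\infty$ for all $t>0$.
\end{lem}

\begin{proof}
For $m\geq3$, let $I_{j}$ run from the first time $|Y|=2^{-j}$ until $|Y|$ leaves
$(2^{-j-1},2^{-j+1})$. These intervals do not overlap and shrink to $0$. By scaling and
the strong Markov property, $|I_{j}|=4^{-j}\xi_{j}$ with $\xi_{j}>0$ independent and
identically distributed. For large $j$ the integral over $I_{j}$ is at least
$c\xi_{j}/j$, and $\sum_{j}\xi_{j}/j=\infty$ almost surely.

For $m=2$, let $I_{j}$ run from the first time $\log|Y|=-2^{j}$ until $\log|Y|$ leaves
$(-2^{j+1},-2^{j-1})$. On $I_{j}$, the process $\log|Y|$ is a Brownian motion run with
the clock $\int|Y|^{-2}ds$. So $\int_{I_{j}}|Y|^{-2}ds=4^{j}\xi_{j}$, again with
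$\xi_{j}>0$ independent and identically distributed. For large $j$ the integral of
$g(|Y|)$ over $I_{j}$ is at least $\xi_{j}/4$, and the sum diverges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Step 1: By Theorem \ref{thm:max} and the Markov property, for every $m\geq1$,
\[
\E|X_{t}^{k}-X_{s}^{k}|^{m}\leq C_{m}\left(\sqrt{t-s}+L(t-s)\right)^{m},\qquad0\leq s<t.
\]
As $L(t)$ is a multiple of a positive power of $t$, Kolmogorov's criterion shows that the
pairs $(X^{k},W)$ are tight. Let $(X,W)$ be any limit point. Then $X$ is continuous and
$X_{0}=x$. Independence of the increments of $W$ from the joint past is preserved in the
limit, so $W$ is a Brownian motion in the joint filtration. The bounds \eqref{eq:max},
\eqref{eq:aronson} and \eqref{eq:nash} pass to the limit as well, the last two for almost
every $y$.

Step 2: Fix $0<s<t$. By \eqref{eq:nash},
\begin{equation}
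\E\int_{s}^{t}|F(X_{r}^{k})|dr+\E\int_{s}^{t}|F(X_{r})|dr\leq C_{s,t}\Vert F\Vert_{L^{q}}
\label{eq:krylov}
\end{equation}
for every Borel $F$. For $F\in C_{c}(\rd;\rd)$, the equation for $X^{k}$, estimate
\eqref{eq:krylov} and convergence in law give
\[
\E\left[1\wedge\left|X_{t}-X_{s}-W_{t}+W_{s}-\int_{s}^{t}F(X_{r})dr\right|\right]
\leq C_{s,t}\Vert b-F\Vert_{L^{q}}.
\]
Let $F\to b$ in $L^{q}$ and use \eqref{eq:krylov} again. The conditions of Definition
\ref{def:sol} follow for rational $s,t$, and then for all $0<s<t$ by continuity.

Step 3: Let $a(x')=g(|x'|)$, with $g$ as in Lemma \ref{lem:diverge} for $m=n$. Since
$\kappa n/2>1$, we have $a\in L^{n/2}(\mathbb{R}^{n})$, and so $b_{a}\in L^{n/2}(\rd)$.
Suppose $X$ is a weak solution from $0$ with drift $b_{a}$. It stays in $Z$ for a positive
time. During that time $X'=W'$ and
\[
X_{t}^{1}-X_{s}^{1}-W_{t}^{1}+W_{s}^{1}=\int_{s}^{t}g(|W_{r}'|)dr.
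\]
As $s\to0$ the right side tends to infinity, which contradicts the continuity of $X$.
\end{proof}

\begin{rem*}
Let $d$ be even, let $J$ be an antisymmetric orthogonal matrix, and let $g$ be as in
Lemma \ref{lem:diverge} for $m=d$. The drift $b(x)=g(|x|)Jx/|x|$ is divergence-free and
lies in $L^{q}$ for all $q\leq d/2$. Since $x\cdot b(x)=0$, It\^o's formula shows that
$|X|$ is a $d$-dimensional Bessel process for every weak solution from $0$. Hence
$\int_{0}^{t}|b(X_{s})|ds=\infty$, and the improper integral in Definition \ref{def:sol}
cannot be avoided.
\end{rem*}

\subsection{Varadhan's formula}

For the upper bound we combine Davies' method \cite{D} with a weight that grows only
across spheres on which the singular part of $b$ is small.

\begin{proof}[Proof of Theorem \ref{thm:varadhan}]
In Steps 1 and 2 we assume $q\geq n$, and $\Gamma$ denotes the density for $b_{k}$. All
estimates are uniform in $k$ and in $x,y$ with $\lambda=|x-y|\leq D$. They therefore
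pass to limit solutions.

Step 1: Upper bound. Fix $\eps\in(0,1)$. Since $q\geq n$, there is $M\geq1$ with
$\int_{\{|b|>M\}}|b|^{n}\leq\eps^{n+1}$. So $|b_{k}|\leq M+V_{k}$, where $V_{k}\geq0$ and
$\int V_{k}^{n}\leq\eps^{n+1}$. The complement in $(0,\infty)$ of
\[
G=\{r>\eps:\Vert V_{k}\Vert_{L^{n}(S_{r}(x))}\leq\eps\}
\]
has measure at most $2\eps$. Put $\kappa=\lambda/t$ and
$\psi(z)=\kappa|G\cap(0,|z-x|\wedge\lambda)|$. Then $\psi=0$ on $B_{\eps}(x)$ and
$\psi\geq\kappa(\lambda-3\eps)$ on $B_{\eps}(y)$.

Let $u$ solve $\partial_{s}u+b_{k}\cdot\nabla u=\frac{1}{2}\Delta u$ with $u(0)\in L^{2}$
supported in $B_{\eps}(x)$, and let $w=e^{\psi}u$. Then
\[
\frac{d}{ds}\int w^{2}=-\int|\nabla w|^{2}
+\int\left(|\nabla\psi|^{2}+2b_{k}\cdot\nabla\psi\right)w^{2}.
\]
For $r\in G$, the embedding $W^{1,1}\subset L^{n/(n-1)}$ on the sphere gives
\[
\int_{S_{r}(x)}V_{k}w^{2}\leq C\eps\int_{S_{r}(x)}\left(|w||\nabla w|+r^{-1}w^{2}\right).
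\]
Since $|\nabla\psi|\leq\kappa1_{G}(|z-x|)$, Young's inequality leads to
\[
\frac{d}{ds}\int w^{2}\leq\left((1+C\eps^{2})\kappa^{2}+CM\kappa\right)\int w^{2}.
\]
Hence, for $s\leq t$,
\begin{equation}
\Vert u(s)\Vert_{L^{2}(B_{\eps}(y))}\leq H\Vert u(0)\Vert_{L^{2}},\qquad
H=\exp\left(-\frac{\lambda^{2}}{2t}+\frac{C_{D}\eps}{t}+CMD\right).\label{eq:davies}
\end{equation}
For $\delta\in(0,\frac{1}{3})$ write
\[
\Gamma(t,x,y)=\iint\Gamma(\delta t,x,z)\Gamma((1-2\delta)t,z,z')
\Gamma^{*}(\delta t,y,z')dzdz'.
\]
By \eqref{eq:nash} the two outer factors have $L^{2}$ norm at most $C(\delta t)^{-d/4}$.
On $B_{\eps}(x)\times B_{\eps}(y)$ we use \eqref{eq:davies}. On the complement we use
\eqref{eq:nash} and Theorem \ref{thm:max}. The result is
\[
\Gamma(t,x,y)\leq C(\delta t)^{-d/2}\left(H+e^{-c\Theta(\delta t,\eps)}\right).
\]
Because $q\geq n$, we have $\Theta(s,\eps)\geq c_{\eps,\Lambda}/s$ for $s\leq1$. So we
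can choose $\delta$ such that the last term is at most $e^{-D^{2}/t}$ for all $t\leq1$.
Letting $t\to0$ and then $\eps\to0$ gives the upper half of \eqref{eq:varadhan}.

Step 2: Lower bound. Fix $\delta\in(0,\frac{1}{3})$. As $\rho(\delta t)\to0$, Theorem
\ref{thm:aronson} shows that for small $t$
\begin{equation}
\Gamma(\delta t,z,z')\geq e^{-C\delta/t}\qquad\mbox{whenever }|z-z'|\leq\delta.
\label{eq:near}
\end{equation}
Take $\varphi\in C_{c}^{\infty}(B_{\delta})$ with $\int\varphi^{2}=1$. Put
$\xi=(y-x)/((1-2\delta)t)$ and $\varphi_{s}=\varphi(\cdot-x-(s-\delta t)\xi)$ for
$\delta t\leq s\leq(1-\delta)t$. With $f=\log\Gamma(s,x,\cdot)$,
\begin{align*}
\frac{d}{ds}\int\varphi_{s}^{2}f
&=\int\left(\frac{1}{2}\varphi_{s}^{2}|\nabla f|^{2}
+\left((\xi-b_{k})\varphi_{s}-\nabla\varphi_{s}\right)\cdot\varphi_{s}\nabla f\right)\\
&\geq-\frac{1}{2}\int|(\xi-b_{k})\varphi_{s}-\nabla\varphi_{s}|^{2}
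\geq-\frac{1}{2}\left(|\xi|+C_{\delta,\Lambda}\right)^{2},
\end{align*}
where we used $q\geq n\geq2$. We integrate in $s$, starting from \eqref{eq:near}.
Jensen's inequality then gives
\[
\int_{B_{\delta}(y)}\Gamma((1-\delta)t,x,z)dz\geq c_{\delta,\Lambda,D}
\exp\left(-\frac{\lambda^{2}}{2(1-2\delta)t}-\frac{C\delta}{t}\right).
\]
By the Chapman--Kolmogorov equation and \eqref{eq:near}, $\Gamma(t,x,y)$ obeys the same
bound with a larger $C$. Letting $t\to0$ and then $\delta\to0$ completes the proof of
\eqref{eq:varadhan}.

Step 3: Let $n/2<q<n$ and choose $1<\beta<n/q$. Then
$a(x')=|x'|^{-\beta}1_{\{0<|x'|<r_{0}\}}$ belongs to $L^{q}(\mathbb{R}^{n})$. Let $X$ be a
limit solution from $0$ with drift $b_{a}$. For small $t$ put $r=(t/3)^{1/\beta}<r_{0}$.
On the event $\{\sup_{s\leq t}|W_{s}|<r\}$ we have $|X_{s}'|<r$ and
$X_{s}^{1}\geq3s/t-r$ as long as $s\leq t$ and $X$ stays in $Z$. So $X$ reaches
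$\{x_{1}=2\}$ before time $t$, and
\[
\PP\left(\sup_{s\leq t}|X_{s}|>1\right)\geq c\exp\left(-Ct^{1-2/\beta}\right).
\]
For small $t$, Theorem \ref{thm:max} and the strong Markov property at the hitting time
of $S_{1}$ give
\[
\PP\left(\tfrac{1}{2}\leq|X_{t}^{k}|\leq\tfrac{3}{2}\right)
\geq\frac{1}{2}\PP\left(\sup_{s\leq t}|X_{s}^{k}|>1\right).
\]
The event on the left is closed and the one on the right is open, so this inequality
also holds for $X$. Since $\beta>1$, we have $t\cdot t^{1-2/\beta}\to0$. Therefore
\[
\liminf_{t\to0}\ \operatorname*{ess\,sup}_{1/2\leq|y|\leq3/2}t\log\Gamma(t,0,y)\geq0,
\]
whereas \eqref{eq:varadhan} would make this quantity equal to $-\frac{1}{8}$.
\end{proof}

\end{document}
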